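# Minimax prediction in abundant high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression is abundant when its signal rate $h$ grows with the number $p$ of predictors. Cook, Forzani and Rothman (2013) bounded the error of predictions built from $n$ cases and an estimator of $\Omega=\operatorname{var}(X|Y)^{-1}$. We show that a forward regression on held-out cases removes one term of their bound and divides the term due to estimation of $\Omega$ by $\sqrt h$. For $n\le p$ we then find the minimax prediction risk when the graph of $\Omega$ has $s$ edges and the signal is spread over $k$ predictors. The rate is always determined within a factor $\log p$. For $k=1$ and $k\asymp p$ it is determined up to constants, apart from narrow ranges of $s$. When $k\asymp p$ and $n\le p^{1-\vartheta}$, the mean squared error of the population prediction can be attained asymptotically if and only if $p=o(nh)$ and $s=o\{p+n(p/\log p)^{1/2}\}$.

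**AMS 2000 subject classifications:** Primary 62J05; secondary 62C20, 62H12.

**Keywords and phrases:** Inverse regression, minimax rate, sample splitting, sparse precision matrix.

## 1. Introduction

Let a response $Y$ and a predictor vector $X\in\mathbb R^p$ have a nonsingular joint normal distribution, so that

$$Y=\mu_Y+\beta^T(X-\mu_X)+\epsilon,\qquad \epsilon\sim N(0,\sigma_\epsilon^2),$$

with $\epsilon$ independent of $X$. Put $\Sigma=\operatorname{var}(X)$, $\sigma_Y^2=\operatorname{var}(Y)$, $\sigma_{XY}=\operatorname{cov}(X,Y)$ and $\gamma=\sigma_{XY}/\sigma_Y$. Let $\Delta=\operatorname{var}(X|Y)=\Sigma-\gamma\gamma^T$ and $\Omega=\Delta^{-1}$. In terms of the *signal rate* $h=\gamma^T\Omega\gamma$,

$$\beta=\sigma_Y\Omega\gamma/(1+h),\qquad \sigma_\epsilon^2=\sigma_Y^2/(1+h). \tag{1}$$

The regression is *abundant* if $h\to\infty$ with $p$. Given $n$ independent cases, we wish to predict the response $Y_N$ of a new case from $X_N$, without assuming that $\beta$ is sparse.

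Cook, Forzani and Rothman (2013), hereafter CFR, substituted sample moments and an estimator $\widehat\Omega$ into (1):

$$\widehat\beta=\widehat\Omega\widehat\sigma_{XY}\big/\big(1+\widehat\sigma_{XY}^T\widehat\Omega\widehat\sigma_{XY}/\widehat\sigma_Y^2\big). \tag{2}$$

They studied $D_N=\widehat\beta^T(X_N-\bar X)-\beta^T(X_N-\mu_X)$. Let $\kappa^2=p/(nh)$ and $S=\Delta^{1/2}(\widehat\Omega-\Omega)\Delta^{1/2}$. Their Proposition 4.2 gives

$$D_N=O_p(\kappa^2)+O_p(\kappa h^{-1/2})+O_p(\omega)+O_p(n^{-1/2}) \tag{3}$$

when $\|S\|=O_p(\omega)$, $\|\mathrm E(S^2)\|=O(\omega^2)$ and $\omega\to0$. Their Corollary 4.2 deduces the rate $(\log p/n)^{1/2}$ when $h\asymp p$, $\Delta$ is well conditioned and $\Omega$ has a bounded number of nonzero off-diagonal elements.

Later work has mostly avoided estimating $\Omega$. Cook and Forzani (2018, 2019) found conditions under which partial least squares predictions converge at rate $\sqrt n$. The factor regression bounds of Bing et al. (2021) and Bunea, Strimas-Mackey and Wegkamp (2022) apply here with $Y$ as the only factor. For well-conditioned $\Delta$ they bound the total mean squared error by a multiple of $\sigma_Y^2(h^{-1}+\kappa^2)$. This is never of smaller order than $\sigma_\epsilon^2$, so it does not tell us when the population prediction can be matched. Minimax results are available for latent factor classification (Bing and Wegkamp, 2023) and for regression with isotropic measurement error when $p\asymp n$ (Dang, Patil and Rinaldo, 2026). Neither study treats an unknown sparse $\Omega$.

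In this article we first replace (3), for a modified estimator, by

$$D_N=O_p\{(\kappa+\omega)h^{-1/2}\}+O_p(n^{-1/2}).$$

Our main result then gives the minimax risk when $n\le p$, the graph of $\Omega$ has at most $s$ edges and $\gamma$ is spread over about $k$ or more coordinates. Apart from a factor between $1$ and $\log p$ on the last entry of the second minimum, the mean squared distance from the population prediction is of order

$$\sigma_Y^2\left[\min\Big\{1,\frac p{nh^2}\Big\}+\frac1{nh}+\frac1h\min\Big\{1,\frac sk,\frac s{n\sqrt k}\Big\}\right].$$

Outside narrow ranges of $s$, that factor is of order $\log p$ when $k=1$ and $\sqrt{\log p}$ when $k\asymp p$. A single procedure attains the upper bounds without knowledge of $h$, $s$ or $k$. The lower bounds cover all predictors, linear or not.

Abundance therefore helps in two ways. A large signal divides the cost of an unknown $\Omega$ by $h$, and a widely spread signal divides the cost of each edge by at least $\sqrt k$. Because of the second effect, the population prediction can be matched with far more edges than cases.

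## 2. Preliminaries

We assume $h\ge1$ and $n\ge n_0$. The positive constants $c$, $C$ and $n_0$ are absolute in Section 3. In Section 4 they may depend on an eigenvalue bound $M$ and, where it appears, on an exponent $\vartheta$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $e_j$ for the $j$th coordinate vector.

A prediction $\widehat Y_N$ is any function of the data and $X_N$. Its risk is

$$R=\sigma_Y^{-2}\,\mathrm E\{\widehat Y_N-\mathrm E(Y_N|X_N)\}^2 .$$

By (1), $\mathrm E(\widehat Y_N-Y_N)^2=\sigma_\epsilon^2\{1+(1+h)R\}$. We call predictions *consistent* if $R\to0$ and *efficient* if $hR\to0$. For predictions of the form $\bar Y+\widehat\beta^T(X_N-\bar X)$,

$$D_N=\{\widehat Y_N-\mathrm E(Y_N|X_N)\}-(\bar Y-\mu_Y). \tag{4}$$

Thus $D_N$ contains a centering term of order $n^{-1/2}$, and the actual prediction error can be much smaller than $D_N$. For this reason we work mainly with $R$.

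Form five disjoint blocks of $\bar n=\lfloor n/5\rfloor$ cases.

- Block 1 gives the least squares slope $g\in\mathbb R^p$ from the regression of $X$ on $(1,Y)$.
- Blocks 2, 3 and 4 give the residual covariance matrices $\widehat\Delta_2$, $\widehat\Delta_3$ and $\widehat\Delta_4$ from the same regression, each with divisor $\nu=\bar n-2$.
- Block 5 is used for calibration. Given a subspace $\mathcal S\subset\mathbb R^p$ computed from blocks 1–4, with basis matrix $V$, we regress $Y$ on $(1,V^TX)$ by least squares. We call the result the *calibrated prediction based on $\mathcal S$*.

## 3. Calibrated inverse regression estimators

This section places no restriction on the eigenvalues of $\Delta$ or on the ratio $p/n$.

### 3.1. General $\widehat\Omega$

Let $\widehat\Omega$ be any symmetric matrix computed from blocks 2–4. Put $T=I_p+S=\Delta^{1/2}\widehat\Omega\Delta^{1/2}$, $u_0=\Delta^{-1/2}\gamma/\sqrt h$ and $a_0=u_0^TTu_0$. When $a_0\ne0$, define

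$$\widehat\omega^2=\|Tu_0-a_0u_0\|^2/a_0^2,\qquad \widehat p=\operatorname{tr}(T^2)/a_0^2 .$$

**Proposition 3.1.** *Given $\widehat\Omega$ with $a_0\ne0$, the conditional risk of the calibrated prediction based on $\operatorname{span}(\widehat\Omega g)$ is at most*

$$C\Big(\frac{\widehat\omega^2}h+\frac{\widehat p}{nh^2}+\frac1{nh}\Big).$$

The bound does not depend on the scale of $\widehat\Omega$, and it asks $\widehat\Omega$ to be accurate in one direction only.

**Corollary 3.1.** *If $\|S\|=O_p(\omega)$ with $\omega\to0$ then, in units of $\sigma_Y$,*

$$\widehat Y_N-\mathrm E(Y_N|X_N)=O_p\{(\kappa+\omega+n^{-1/2})h^{-1/2}\}$$

*and $D_N=O_p\{(\kappa+\omega)h^{-1/2}\}+O_p(n^{-1/2})$, where the sample means are those of block 5.*

Compared with (3), the term $\kappa^2$ is gone, $\omega$ is divided by $\sqrt h$, and no condition on $\mathrm E(S^2)$ is needed. The change of estimator is necessary. Even with $\widehat\Omega=\Omega$, estimator (2) has $\gamma^T\widehat\beta/\sigma_Y=\{1+o_p(1)\}h/(1+h+p/n)$, while $\gamma^T\beta/\sigma_Y=h/(1+h)$. It is therefore inconsistent unless $\kappa\to0$.

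### 3.2. $\Delta$ known

**Proposition 3.2.** *Fix $\Delta$ and $h$, and let $p\ge24$. The minimax risk over the remaining parameters is of order*

$$\min\{1,p/(nh^2)\}+1/(nh).$$

*This order is attained by the calibrated prediction based on $\operatorname{span}(\Omega g)$.*

Consistent prediction is thus possible exactly when $p=o(nh^2)$, whereas (2) needs $p=o(nh)$.

## 4. Sparse $\Omega$ when $n\le p$

Fix $M\ge2$. For integers $s\ge0$ and $1\le k\le p$, let $\mathcal P(h,s,k)$ be the set of regressions with signal rate $h$ such that

- the eigenvalues of $\Delta$ lie in $[M^{-1},M]$;
- $\Omega_{ij}\ne0$ for at most $s$ pairs $i<j$, which we call edges;
- $\max_j\gamma_j^2\le2\|\gamma\|^2/k$.

The degrees of the graph are unrestricted. The third condition is vacuous when $k=1$. It holds with $k\asymp p$ when $h\asymp p$ and the predictors have bounded variances. Let $R^*(h,s,k)$ denote the minimax risk over $\mathcal P(h,s,k)$.

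### 4.1. The estimator

Let $\delta=(\log p/n)^{1/2}$, $\delta_1=(p\log p)^{1/2}/n$ and $\lambda=A_1\delta$. The tuning constants $A_1$ and $A_2$ are sufficiently large and depend only on $M$.

*Rows.* For each $j$, let $w_j^0=e_j/(\widehat\Delta_2)_{jj}$ and let $w_j$ minimize

$$\tfrac12w^T\widehat\Delta_2w-e_j^Tw+\lambda\|w-w_j^0\|_1 . \tag{5}$$

Set $w_j=0$ if there is no minimizer or if the chosen one has length greater than $2M$. Let $\widetilde\Omega$ have rows $w_j^T$.

*Correction.* Let $\widehat b$ minimize

$$\tfrac12b^T\widehat\Delta_3b-g^Tb+\lambda\|g\|\,\|b-\widetilde\Omega g\|_1, \tag{6}$$

with $\widehat b=0$ if there is no minimizer.

*Screening.* Let

$$H_j=(\widehat\Delta_3w_j-e_j)^T(\widehat\Delta_4w_j-e_j),\qquad F_0=\{j:H_j>A_2\delta_1\}.$$

Put $F=F_0$ if $\delta_1<1$ and $|F_0|\le\bar n/4$. Otherwise put $F=\emptyset$.

We use the calibrated prediction based on

$$\mathcal S=\operatorname{span}\big\{g,\ \operatorname{diag}^{-1}(\widehat\Delta_2)g,\ \widetilde\Omega g,\ \widehat b,\ e_j\ (j\in F)\big\}. \tag{7}$$

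Computing it requires $p+1$ convex quadratic programs and ordinary least squares fits. The construction rests on the fact that a badly estimated row of $\Omega$ spoils only one coordinate of $\widetilde\Omega g$. Such coordinates are either re-estimated by (6) or identified by $H_j$ and given their own coefficients in the forward regression.

### 4.2. Upper and lower bounds

Define

$$\psi(\ell)=\min\Big\{1,\frac p{nh^2}\Big\}+\frac1{nh}+\frac1h\min\Big\{1,\frac sk,\frac{s\ell}{n\sqrt k}\Big\},$$

$$\ell_+=\min\Big\{\log p,\sqrt{\frac{p\log p}k}\Big\},\qquad \ell_-=\sqrt{\log p}+\frac{\log p}{\sqrt k}.$$

The next two propositions are our main result.

**Proposition 4.1.** *Let $n_0\le n\le p$. For all $h$, $s$ and $k$, the calibrated prediction based on (7) has $R\le C\psi(\ell_+)$ throughout $\mathcal P(h,s,k)$.*

**Proposition 4.2.** *Let $n_0\le n\le p$.*

*(a) For all $h$, $s$ and $k$, $R^*(h,s,k)\ge c\,\psi(1)$.*

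*(b) Suppose that $s\ge\min\{k,(k\log p)^{1/2}\}$ and that, for a fixed $\vartheta>0$,*

$$\min(n,s/\sqrt k)\le p^{1-\vartheta}. \tag{8}$$

*Then $R^*(h,s,k)\ge c\,\psi(\ell_-)$.*

To see where $\sqrt k$ comes from, ignore logarithms. A row of degree $d$ contributes $d^2/(nk)$ to $hR$ if it is estimated through its sparsity. It contributes $1/n$ if the corresponding coordinate of $\Omega\gamma$ is treated as a free parameter. The cost per edge is largest at $d=\sqrt k$.

Proposition 4.1 also gives $R\le C(1+\kappa^2)/h$ for every $s$. When $h\to\infty$, the consistency threshold of Section 3.2 is therefore reached with no sparsity at all.

### 4.3. Exact rates

**Corollary 4.1.** *Assume $n_0\le n\le p$ and (8).*

*(a) With no restriction on the direction of $\gamma$,*

$$R^*(h,s,1)\asymp\min\Big\{1,\frac p{nh^2}\Big\}+\frac1{nh}+\frac1h\min\Big\{1,\frac{s\log p}n\Big\}.$$

*(b) If $k\asymp p$ and either $s\le(p/\log p)^{1/2}$ or $s\ge(p\log p)^{1/2}$, then*

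$$R^*(h,s,k)\asymp\min\Big\{1,\frac p{nh^2}\Big\}+\frac1{nh}+\frac1h\min\Big\{1,\frac sp,\frac sn\sqrt{\frac{\log p}p}\Big\}.$$

In the setting of Corollary 4.2 of CFR, with $h\asymp p$ and $s\ge1$ bounded, part (a) shows that the optimal prediction error is of order $\{\log p/(np)\}^{1/2}$. This is smaller by a factor $\sqrt p$ than the bound their result gives through (4). If the predictors also have bounded variances, part (b) gives the order $(np)^{-1/2}$, as when $\Delta$ is known. That order persists for all $s\le(p/\log p)^{1/2}$.

**Corollary 4.2.** *Let $n\to\infty$ with $n\le p^{1-\vartheta}$. Prediction that is efficient uniformly over $\mathcal P(h,s,k)$ is possible*

*(a) for $k=1$, if and only if $\kappa\to0$ and $s=o(n/\log p)$;*

*(b) for $k\asymp p$, if and only if $\kappa\to0$ and $s=o\{p+n(p/\log p)^{1/2}\}$.*

*Whenever it is possible, it is achieved by the calibrated prediction based on (7).*

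The penalized likelihood estimator used by CFR has $\omega^2=(s+1)\log p/n$ (Rothman et al., 2008), so (3) is informative only within the range of $s$ in part (a). Part (b) goes well beyond that range. When $n=p^{3/4}$, for example, the threshold for $s$ rises from $p^{3/4}/\log p$ to $p^{5/4}/\sqrt{\log p}$.

## 5. Discussion

Several of our ingredients have precedents. Dicker and Foster (2013) showed that principal component regression in a one-factor model must be rescaled when $p$ is large. Bing and Wegkamp (2023) showed that refitting on held-out data improves rates for weak factors. The analogue of $p/(nh^2)$ appears in their classification bounds, where the lower bound assumes that the analogue of $\kappa$ is small. A related term appears in the lower bound of Dang, Patil and Rinaldo (2026). Section 3 carries these ideas to inverse regression with a general weight matrix and all values of $\kappa$.

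The principal new result is the joint dependence on $s$ and $k$ in Section 4. Chen, Xu and Wu (2016) estimated products such as $\Omega\gamma$ when the product itself is sparse, which we do not assume. The change at degree $\sqrt k$ parallels the elbow for a single linear functional of a sparse vector (Collier, Comminges and Tsybakov, 2017).

Problem (5) is a recentered form of the columnwise estimator of Liu and Luo (2015), and Lemma A.4 adapts the lasso argument of Bickel, Ritov and Tsybakov (2009). Statistics like $H_j$ were used for detection and loss estimation by Ingster, Tsybakov and Verzelen (2010) and Nickl and van de Geer (2013). Fan, Lou and Yu (2024) combine dense indices with a few individual predictors. Our prior on graphs with a capped column degree follows Cai and Zhou (2012) and Cai, Liu and Zhou (2016).

Outside the cases in Corollary 4.1 our bounds may differ by a factor of at most $\log p$, and we have not determined the exact logarithm there. The results assume normality, and the tuning constants depend on $M$. The five equal blocks were chosen to simplify the proofs, and we have not studied the procedure numerically.

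## Appendix A: Preliminary results

Our procedures are equivariant under rescaling of $Y$, so we take $\sigma_Y=1$. Then $g=\gamma+\xi$ with $\xi=t\Delta^{1/2}z$, where $z\sim N(0,I_p)$ and $t^{-2}\sim\chi^2_{\bar n-1}$ are independent. In particular $\mathrm E(t^2)\le C/n$. The matrices $\nu\widehat\Delta_i$ are Wishart $W_p(\Delta,\nu)$, independent of each other and of $g$. For a subspace $\mathcal S$, let

$$B(\mathcal S)=\min_{b\in\mathcal S}(b-\beta)^T\Sigma(b-\beta)\le1 .$$

**Lemma A.1.** *If $q=\dim\mathcal S\le\bar n/2$, the risk of the calibrated prediction given blocks 1–4 is at most $C\{B(\mathcal S)+(q+1)/(nh)\}$.*

*Proof.* The regression of $Y$ on $V^TX$ is a normal linear model with error variance $\sigma_\epsilon^2+B(\mathcal S)$. The difference $\mathrm E(Y|X)-\mathrm E(Y|V^TX)$ is centered, has variance $B(\mathcal S)$ and is independent of $V^TX$. By the formula for the mean of an inverse Wishart matrix, the conditional risk equals

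$$B(\mathcal S)+\{\sigma_\epsilon^2+B(\mathcal S)\}\Big\{\frac1{\bar n}+\Big(1+\frac1{\bar n}\Big)\frac q{\bar n-q-2}\Big\}.\qquad\square$$

**Lemma A.2.** *(a) If $\Delta^{1/2}b=xu_0+y$ with $x\ne0$ and $y\perp u_0$, then $B\{\operatorname{span}(b)\}\le\|y\|^2/(hx^2)$.*

*(b) Suppose that the eigenvalues of $\Delta$ lie in $[M^{-1},M]$ and that $g\in\mathcal S$. Let $\rho=h^{-1}\min_{b\in\mathcal S}\|b-\Omega\gamma\|^2$. Then*

$$\mathrm EB(\mathcal S)\le Ch^{-1}\{\mathrm E\min(1,\rho)+\kappa^2+n^{-1}\}.$$

*Proof.* For $b\ne0$,

$$B\{\operatorname{span}(b)\}=\frac{b^T\Delta b}{b^T\Delta b+(b^T\gamma)^2}-\frac1{1+h}=\frac h{1+h}\cdot\frac{\|y\|^2}{(1+h)x^2+\|y\|^2}. \tag{9}$$

This gives (a).

For (b), note that $\Delta^{1/2}\Omega\gamma=\sqrt h\,u_0$. If $M\rho\le1/4$, the vector attaining $\rho$ has $x\ge\sqrt h/2$ and $\|y\|^2\le M\rho h$. Hence $B(\mathcal S)\le4M\rho/h$.

If $M\rho>1/4$, apply the first expression in (9) to $g$. Considering separately whether $|\xi^T\gamma|\le\|\gamma\|^2/2$ or not, we get

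$$B(\mathcal S)\le\min\Big\{1,\frac{M\|g\|^2}{(g^T\gamma)^2}\Big\}\le\frac{8M}{\|\gamma\|^2}+\frac{8M\|\xi\|^2+4(\xi^T\gamma)^2}{\|\gamma\|^4}.$$

Since $\|\gamma\|^2\asymp h$, the first term is at most $C\min(1,\rho)/h$ in this case. The second has mean at most $C(\kappa^2+n^{-1})/h$. $\square$

**Lemma A.3.** *Let $\nu Q\sim W_p(\Delta,\nu)$, with the eigenvalues of $\Delta$ in $[M^{-1},M]$. Suppose that $C_*\log p\le n\le p$ for a sufficiently large $C_*$. For fixed $x,y\in\mathbb R^p$, each of the following holds with probability at least $1-p^{-4}$:*

$$|x^T(Q-\Delta)y|\le C\delta\|x\|\|y\|, \tag{10}$$

$$\|(Q-\Delta)y\|\le C(p/n)^{1/2}\|y\|, \tag{11}$$

$$u^TQu\ge c_1\|u\|^2-C_1\delta^2\|u\|_1^2\quad\text{for all }u. \tag{12}$$

*Proof.* Inequality (10) follows by polarization from $\Pr(|\chi_\nu^2/\nu-1|>r)\le2e^{-\nu r^2/8}$, which holds for $0<r<1$.

Write $Q=Z^TZ/\nu$, where the rows of $Z$ are independent $N(0,\Delta)$. By Gaussian concentration, $\|Z\|\le3(Mp)^{1/2}$ and $\|Zy\|\le2(M\nu)^{1/2}\|y\|$ with probability at least $1-2e^{-\nu/2}$. Since $\|\Delta y\|\le M\|y\|$ and $n\le p$, this gives (11).

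Theorem 1 of Raskutti, Wainwright and Yu (2010) states that, with probability at least $1-Ce^{-c\nu}$,

$$\|Zu\|/\sqrt\nu\ge\tfrac14\|\Delta^{1/2}u\|-9\max_j\Delta_{jj}^{1/2}(\log p/\nu)^{1/2}\|u\|_1\quad\text{for all }u.$$

This implies (12). $\square$

**Lemma A.4.** *Let $Q$ be positive semidefinite, let $\lambda'>0$ and put $\phi(b)=\frac12b^TQb-v^Tb+\lambda'\|b-b_0\|_1$. Suppose that $b_*-b_0$ is supported on $J$ and that $Qb_*-v=\zeta+r$ with $\|\zeta\|_\infty\le\lambda'/2$. Let $\eta=\|r\|+2\lambda'|J|^{1/2}$.*

*(a) If $\phi(b_*+u)\le\phi(b_*)$, then $\lambda'\|u\|_1\le2\eta\|u\|$.*

*(b) If in addition (12) holds and $8C_1\delta^2\eta^2\le c_1\lambda'^2$, then $\phi$ has a minimizer, and every minimizer is within distance $4\eta/c_1$ of $b_*$.*

*Proof.* For $u$ as in (a),

$$0\ge\tfrac12u^TQu+(\zeta+r)^Tu+\lambda'(\|u\|_1-2\|u_J\|_1)\ge\tfrac12u^TQu+\tfrac12\lambda'\|u\|_1-\eta\|u\|.$$

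This proves (a). Under the conditions of (b), part (a) and (12) give $u^TQu\ge c_1\|u\|^2/2$. The display then gives $\|u\|\le4\eta/c_1$. The sublevel set is therefore compact, and a minimizer exists. $\square$

The last lemma supplies lower bounds for arbitrary predictions. Let $\mathcal G_1,\dots,\mathcal G_m$ be disjoint sets of $K$ coordinates each. Let $Z_l$ be the subvector of $X$ indexed by $\mathcal G_l$, and let $W$ consist of $Y$ and the remaining predictors. Consider a finitely supported prior on distributions $P_\iota$ of $(Y,X)$, where $\iota=(\iota_1,\dots,\iota_m)$ and each label $\iota_l$ specifies a position $j_l\in\mathcal G_l$. Write $\iota_{-l}$ for the labels other than $\iota_l$.

**Lemma A.5.** *Assume the following.*

*(i) Given $W$, the $Z_l$ are independent, and the conditional law of $Z_l$ depends on $\iota$ only through $\iota_l$.*

*(ii) For a constant $\alpha\ne0$, $\mathrm E(Y|X)-\alpha\sum_lX^{(j_l)}$ is a function of $W$.*

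*(iii) Given $\iota_{-l}$, the position $j_l$ is uniform on $\mathcal G_l$. There is a law $P_0$, depending only on $l$ and $\iota_{-l}$, under which $Z_l\sim N(0,I_K)$ is independent of $W$, and for which*

$$\mathrm{KL}(P_\iota\|P_0)\le1/25,\qquad \int(d\bar P_j/dP_0^n)^2\,dP_0^n\le K/4$$

*for every admissible $\iota_l$ and every $j\in\mathcal G_l$. Here $\bar P_j$ is the law of the $n$ cases given $\iota_{-l}$ and $j_l=j$.*

*Then every prediction has Bayes risk at least $m\alpha^2/2000$.*

*Proof.* We may assume that the Bayes risk is finite. Hold the training data fixed, and let $\mathcal L$ be the mean of $\{\widehat Y_N-\mathrm E(Y_N|X_N)\}^2$ over the new case. Let $f_l(W,Z_l)=\mathrm E(\widehat Y_N|W,Z_l)$, set to zero where the integral does not exist. By (i), $f_l$ is determined by the training data and $\iota_{-l}$.

The variance of a function of independent variables is at least the sum of the variances of its conditional means given each variable. By (i) and (ii), therefore,

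$$\mathcal L\ge\sum_l\mathcal L_l,\qquad \mathcal L_l=\mathrm E\operatorname{var}\{f_l(W,Z_l)-\alpha Z_l^{(j_l)}\mid W\}.$$

Fix $l$ and $\iota_{-l}$. Let $Z$ and $Z'$ be conditionally independent copies of $Z_l$ given $W$. For $j\in\mathcal G_l$, let $\pi_j$ be the probability under $P_0$ of the event

$$|f_l(W,Z)-f_l(W,Z')-\alpha(Z^{(j)}-Z'^{(j)})|>|\alpha|/10,$$

and let $\widehat j$ minimize $\pi_j$. For $j\ne j'$ the triangle inequality gives $\pi_j+\pi_{j'}\ge\Pr\{|N(0,4)|>1/5\}>0.9$.

By the chain rule, the Kullback–Leibler divergence between the laws of $(W,Z,Z')$ under $P_\iota$ and $P_0$ is at most $2/25$. By Pinsker's inequality their total variation distance is at most $0.2$. If $\mathcal L_l\le\alpha^2/1000$, Chebyshev's inequality gives $\pi_{j_l}\le200\mathcal L_l/\alpha^2+0.2\le0.4$, and hence $\widehat j=j_l$.

On the other hand, $\widehat j$ depends only on the training data and $\iota_{-l}$. By (iii) and the Cauchy–Schwarz inequality,

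$$\Pr(\widehat j=j_l\mid\iota_{-l})=\frac1K\sum_j\bar P_j(\widehat j=j)\le\frac1K\sum_j\Big\{\frac K4P_0^n(\widehat j=j)\Big\}^{1/2}\le\frac12 .$$

Thus $\mathcal L_l>\alpha^2/1000$ with probability at least $1/2$. Summing over $l$ proves the lemma. $\square$

## Appendix B: Proofs

*Proof of Proposition 3.1 and Corollary 3.1.* Condition on $\widehat\Omega$ and write

$$\Delta^{1/2}\widehat\Omega g=T(\sqrt h\,u_0+tz)=xu_0+y,\qquad y\perp u_0 .$$

Then $x=a_0\sqrt h+tu_0^TTz$ and $\|Tu_0\|^2=a_0^2(1+\widehat\omega^2)$. Consequently

$$\Pr(|x|<|a_0|\sqrt h/2)\le\frac{C(1+\widehat\omega^2)}{nh},\qquad \mathrm E\|y\|^2\le a_0^2(h\widehat\omega^2+C\widehat p/n).$$

By Lemma A.2(a) and $B\le1$, the mean of $B\{\operatorname{span}(\widehat\Omega g)\}$ is at most $4\mathrm E\|y\|^2/(a_0^2h^2)$ plus this probability. Lemma A.1 now gives the proposition.

When $\|S\|\le1/2$ we have $a_0\ge1/2$, $\widehat\omega\le2\|S\|$ and $\widehat p\le9p$. The corollary follows from the conditional Markov inequality and (4). $\square$

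*Proof of Proposition 3.2.* For the upper bound, use Proposition 3.1 with $T=I_p$, together with the bound $R\le C$ from Lemma A.1.

For the lower bound we may transform $X$ so that $\Delta=I_p$. We use three constructions, each with $\sigma_Y=1$ and $\mu_X=0$, and with $\mu_Y=0$ in the last two. All three lie in $\mathcal P(h,0,p)$, a fact needed later.

*The intercept.* Fix $\gamma$ with equal coordinates and let $\mu_Y$ vary. The variables $Y_i-\beta^TX_i$ are independent $N(\mu_Y,\sigma_\epsilon^2)$ and are independent of the predictors. Since $\widehat Y_N-\beta^TX_N$ is a randomized estimator of $\mu_Y$, the minimax risk is at least $\sigma_\epsilon^2/n\ge1/(2nh)$.

*Strong signals.* Put $m=\lfloor p/24\rfloor$, $K=8$ and $\tau^2=\min\{h/p,1/(16n)\}$. Choose the groups $\mathcal G_l$ outside the first $\lceil p/2\rceil$ coordinates, and choose the $j_l$ independently and uniformly. Set $\gamma_{j_l}=\tau$. Give the first $\lceil p/2\rceil$ coordinates of $\gamma$ the common positive value that makes $\|\gamma\|^2=h$, with all other coordinates zero.

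Conditions (i) and (ii) of Lemma A.5 hold with $\alpha=\tau/(1+h)$. Obtain $P_0$ by setting $\gamma_{j_l}=0$. The divergence in (iii) is $\tau^2/2\le1/25$, and the second moment is $(1-2\tau^2)^{-n/2}\le e^{1/8}<2$. The risk is therefore at least

$$c\min\{1/h,\ p/(nh^2)\}. \tag{13}$$

*Weak signals.* Suppose $nh\le p$. We use the van Trees argument (Gill and Levit, 1995). Let the $\gamma_j$ be independent and uniform on $\{-\tau,\tau\}$, where now $\tau^2=h/p\le1/n$. Sums over $i$ below include the new case. The logarithmic derivative in $Y_N$ of the marginal density of all $n+1$ cases is $\Lambda=-Y_N+\sum_j\Lambda_j$, where

$$\Lambda_j=-\tau^2Y_N+\tau X_N^{(j)}\tanh\Big(\tau\sum_iY_iX_i^{(j)}\Big).$$

Given the responses, the $\Lambda_j$ are independent scores and so have mean zero. The $L_4$ norm of $\sum_iY_iX_i^{(j)}$ is at most $C(\tau n+\sqrt n)\le C\sqrt n$. Since $|\tanh x|\le|x|$, we get $\mathrm E\Lambda_j^2\le C_0n\tau^4$ for an absolute $C_0\ge1$. Hence $\mathrm E\Lambda^2\le1+I$, where $I=C_0nh^2/p$.

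For a prediction of finite risk, integration by parts in $Y_N$ gives $\mathrm E\{(\widehat Y_N-Y_N)\Lambda\}=1$. Thus $\mathrm E(\widehat Y_N-Y_N)^2\ge1/(1+I)$. If $nh\le p/(2C_0)$, then $I\le h/2$ and the Bayes risk is at least

$$\frac1{1+I}-\frac1{1+h}\ge\frac1{4(1+I)}\ge c\min\Big\{1,\frac p{nh^2}\Big\}.$$

If $nh>p/(2C_0)$, then $p/(nh^2)\le2C_0/h$, and (13) gives the same conclusion. $\square$

*Proof of Proposition 4.1.* We have $\dim\mathcal S\le4+|F|\le\bar n/2$, so $R\le C$ by Lemma A.1. By Lemmas A.1 and A.2(b), it is enough to show that

$$\mathrm E\min(1,\rho)+\mathrm E|F|/n\le C\Big[\kappa^2+\frac1n+\min\Big\{1,\frac sk,\frac{s\delta^2}{\sqrt k},\frac{s\delta_1}k\Big\}\Big]. \tag{14}$$

The left side is at most $2$, which accounts for the first entry of the minimum. Let $d_j$ be the degree of vertex $j$, so that $\sum_jd_j\le2s$. If $d_j=0$, then $\Delta e_j=\Delta_{jj}e_j$ and $\Omega e_j=e_j/\Delta_{jj}$.

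*Step 1: the diagonal estimator.* Let $D=\operatorname{diag}(\Delta)$ and $\widehat D=\operatorname{diag}(\widehat\Delta_2)$. Then

$$\widehat D^{-1}g-\Omega\gamma=\widehat D^{-1}\xi+(\widehat D^{-1}-D^{-1})\gamma+(D^{-1}-\Omega)\gamma .$$

Put $U_0=\|(\widehat D^{-1}-D^{-1})\gamma\|^2$. The moments of the inverse chi-squared distribution give $\mathrm E\|\widehat D^{-1}\xi\|^2\le Cp/n$ and $\mathrm EU_0\le Ch/n$. The matrix $D^{-1}-\Omega$ has norm at most $M$ and at most $2s$ nonzero columns. Since $\max_j\gamma_j^2\le Ch/k$,

$$\mathrm E\rho\le C(\kappa^2+n^{-1}+s/k). \tag{15}$$

If $n<C_*\log p$, then $\delta_1\ge1$ because $p\ge n_0$. In that case $F=\emptyset$ and $s/k$ is at most a constant multiple of each of the last two entries in (14). Hence (15) proves (14). We now assume $n\ge C_*\log p$, with $C_*$ large.

*Step 2: the rows.* Let $\mathcal E$ be the event that $Q=\widehat\Delta_2$ satisfies (12), and satisfies (10) for all $x=e_i$ and $y\in\{e_j,\Omega e_j\}$. Then $\Pr(\mathcal E^c)\le Cp^{-2}$, and on $\mathcal E$ every $Q_{jj}\ge1/(2M)$. Put $u_j=w_j-\Omega e_j$. We always have $\|u_j\|\le3M$. The rest of this step takes place on $\mathcal E$.

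If $d_j=0$, then $\|Qw_j^0-e_j\|_\infty\le C\delta\le\lambda/2$ for large $A_1$. Lemma A.4 with $b_*=b_0=w_j^0$ and $\eta=0$ shows that $w_j=w_j^0$. Hence $\|u_j\|\le C\delta$ and

$$\sum_{j:\,d_j=0}(u_j^T\gamma)^2\le U_0 . \tag{16}$$

If $d_j\ge1$, apply Lemma A.4 with $b_*=\Omega e_j$, $r=0$ and $|J|=d_j+1\le2d_j$. Part (a) gives $\|u_j\|_1\le6d_j^{1/2}\|u_j\|$ when $w_j$ is a minimizer. The same bound holds when $w_j$ has been set to zero, because $u_j$ then has $d_j+1$ nonzero coordinates.

If $\delta^2d_j$ is below a small constant, part (b) shows that minimizers exist and lie within $C\delta d_j^{1/2}\le M$ of $\Omega e_j$, so they are not discarded. Otherwise $\|u_j\|\le3M\le C\delta d_j^{1/2}$. Using $|u_j^T\gamma|\le\|u_j\|_1\|\gamma\|_\infty$, we conclude that

$$\|u_j\|^2\le C\delta^2(d_j+1)\ \text{ for all }j,\qquad (u_j^T\gamma)^2\le Chd_j\|u_j\|^2/k\ \text{ if }d_j\ge1. \tag{17}$$

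*Step 3: the correction.* Let $J=\{j:d_j>\sqrt k\}$, so that $|J|\le2s/\sqrt k$. Let $b_*$ agree with $\Omega g$ on $J$ and with $\widetilde\Omega g$ elsewhere, and put

$$U=h^{-1}(\|\xi\|^2+\|b_*-\Omega g\|^2)+\delta^2|J|.$$

Off $J$, the coordinates of $b_*-\Omega g$ are $u_j^T\gamma+u_j^T\xi$. By independence, $\mathrm E(u_j^T\xi)^2\le C/n$. Also $\sum_{j\notin J}d_j^2\le2s\sqrt k$. Hence (16) and (17) give

$$\mathrm E(U1_{\mathcal E})\le C(\kappa^2+n^{-1}+s\delta^2/\sqrt k).$$

Condition on blocks 1 and 2, and suppose that $U\le c_2$ for a small constant $c_2$. Then $\|g\|^2\asymp h$ and $\|b_*\|\le2M\|g\|$. Write $\widehat\Delta_3b_*-g=\zeta+r$, where

$$\zeta=(\widehat\Delta_3-\Delta)b_*,\qquad r=\Delta(b_*-\Omega g).$$

With conditional probability at least $1-2p^{-3}$, $\widehat\Delta_3$ satisfies (12) and $\|\zeta\|_\infty\le\lambda\|g\|/2$.

Apply Lemma A.4 with $b_0=\widetilde\Omega g$ and $\lambda'=\lambda\|g\|$. Here $\eta^2\le ChU$ and $\lambda'^2\ge c\delta^2h$, so part (b) applies when $c_2$ is small. It gives $\|\widehat b-b_*\|^2\le ChU$. The triangle inequality then yields $\rho\le CU$.

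When $U>c_2$ we have $\min(1,\rho)\le U/c_2$. The exceptional events have total probability at most $C/n$, so

$$\mathrm E\min(1,\rho)\le C(\kappa^2+n^{-1}+s\delta^2/\sqrt k). \tag{18}$$

*Step 4: screening.* If $\delta_1\ge1$, then $F=\emptyset$ and (14) follows from (15) and (18). Suppose $\delta_1<1$, and put $t_0=s\delta_1/p$. This is no larger than any of the last three entries in the minimum in (14).

With $\zeta_{ij}=(\widehat\Delta_i-\Delta)w_j$,

$$H_j=\|\Delta u_j\|^2+(\Delta u_j)^T(\zeta_{3j}+\zeta_{4j})+\zeta_{3j}^T\zeta_{4j}.$$

Given block 2, apply (10) to the linear terms and (11) to $\zeta_{3j}$. Given blocks 2 and 3, apply (10) to the last term. Since $\|w_j\|\le2M$ and $\delta^2\le\delta(p/n)^{1/2}=\delta_1$, with probability at least $1-Cp^{-3}$ we have, for all $j$,

$$\big|H_j-\|\Delta u_j\|^2\big|\le C\delta\|\Delta u_j\|+C\delta_1\le\tfrac12\|\Delta u_j\|^2+C_2\delta_1 .$$

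Take $A_2=2C_2$ and work on the intersection of this event with $\mathcal E$. Then $\|u_j\|^2\le C\delta_1$ for $j\notin F_0$, and $\|u_j\|^2\ge c\delta_1$ for $j\in F_0$. By (17) and $p\ge n_0$, every $j\in F_0$ has $d_j\ge c(p/\log p)^{1/2}$. Therefore $|F_0|\le C_3nt_0$.

If $C_3nt_0>\bar n/4$, then $t_0\ge c$ and (14) is immediate. Otherwise $F=F_0$, and $\mathcal S$ contains the vector that agrees with $\Omega\gamma$ on $F$ and with $\widetilde\Omega g$ elsewhere. By (16) and (17),

$$h\rho\le2\sum_{j\notin F}(u_j^T\gamma)^2+2\|\widetilde\Omega\xi\|^2\le2U_0+Chs\delta_1/k+2\|\widetilde\Omega\xi\|^2 .$$

Since $\mathrm E\|\widetilde\Omega\xi\|^2\le Cp/n$, we obtain

$$\mathrm E\min(1,\rho)\le C(\kappa^2+n^{-1}+s\delta_1/k),\qquad \mathrm E|F|/n\le C(t_0+n^{-1}).$$

Together with (15) and (18), these bounds prove (14). $\square$

*Proof of Proposition 4.2.* Since $\mathcal P(h,0,p)\subset\mathcal P(h,s,k)$, the proof of Proposition 3.2 supplies the first two terms of $\psi$. This also proves (a) when $s<\sqrt k$, because the last term of $\psi(1)$ is then at most $1/(nh)$.

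Put $L=1$ for (a) and $L=\log p$ for (b). In both parts we may now assume $s\ge\min\{k,(kL)^{1/2}\}$. It remains to prove

$$R^*\ge\frac ch\min\Big\{1,\frac sk,\frac sn\Big(\sqrt{\frac Lk}+\frac Lk\Big)\Big\}. \tag{19}$$

*Step 1: the prior.* Take zero means and $\sigma_Y=1$. Let $\mathcal A$ consist of the first $a=\lceil k/2\rceil$ coordinates, and let $\gamma=(h/a)^{1/2}1_{\mathcal A}$. Choose $m$ disjoint groups $\mathcal G_l$ of size $K=\lfloor p/(3m)\rfloor$ outside $\mathcal A$. The label $\iota_l$ consists of a hub $j_l\in\mathcal G_l$ and a set $\mathcal A_l\subset\mathcal A$ of $d$ neighbors. With $v_l=\tau1_{\mathcal A_l}$, define

$$\Omega_\iota=I_p+\sum_{l=1}^m\big(\tau^2d\,e_{j_l}e_{j_l}^T-e_{j_l}v_l^T-v_le_{j_l}^T\big).$$

The hubs are independent, uniform on their groups and independent of the neighbor sets. The remaining choices involve a constant $c_0\le1/200$, to be fixed in Step 3.

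*Case 1: $k\le64L$.* Let

$$d=\min(s,a),\quad m=\min\{\lfloor s/d\rfloor,\lfloor n/24\rfloor\},\quad \bar d=m,\quad \tau^2=\frac{c_0}{d(m+n/L)}.$$

Here $d\ge k/8$. Every $\mathcal A_l$ is the same fixed set of size $d$.

*Case 2: $k>64L$.* Let

$$d=\min\{n,\lfloor(kL)^{1/2}\rfloor\},\quad m=\min\Big\{\Big\lfloor\frac sd\Big\rfloor,\Big\lceil\frac{an}{100d^2}\Big\rceil\Big\},\quad \bar d=\Big\lceil\frac{4md}a\Big\rceil,\quad \tau^2=\frac{c_0}{n+4md^2/a}.$$

Here $d\le\min(s,a/4)$. The tuple $(\mathcal A_1,\dots,\mathcal A_m)$ is uniform among those in which each element of $\mathcal A$ is used at most $\bar d$ times. Given any subcollection of the sets, at most $md/\bar d\le a/4$ elements have reached this cap. Hence such tuples exist. Moreover, given the other sets, $\mathcal A_l$ is a uniform $d$-subset of at least $3a/4$ available elements.

In both cases $1\le m\le p/24$, so $K\ge8$. In Case 2 this holds because either $d=n$ or $d^2\ge a$, and then $an/d^2\le p$. We also have

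$$L\le C\log K\ \text{ in Case 1},\qquad 1+d^2/a\le C\log K\ \text{ in Case 2}. \tag{20}$$

To see this, note that (20) is immediate in Case 2 when $d^2<a$. In all other situations $m\le8\min(n,s/\sqrt k)$. Then $\log K\ge cL$, trivially if $L=1$, and by (8) and $K\ge8$ if $L=\log p$. Since $d^2/a\le2L$ in Case 2, (20) follows.

*Step 2: membership in the class.* The graph has $md\le s$ edges, and in both cases $\tau^2d\bar d\le c_0$. The matrix $\sum_lv_lv_l^T$ has nonnegative entries at most $\tau^2\bar d$ and row sums at most $c_0$. Hence $\|\Omega_\iota-I_p\|\le c_0+\sqrt{c_0}\le1/2$. The $\mathcal A\times\mathcal A$ block of $\Omega_\iota$ is the identity, so $\gamma^T\Omega_\iota\gamma=h$. Finally $\max_j\gamma_j^2\le2\|\gamma\|^2/k$. The prior is thus supported on $\mathcal P(h,s,k)$.

Given $W$, the coordinates in the groups are independent. The hub $j_l$ has conditional mean $v_l^T(X-\gamma Y)/(1+\tau^2d)$ and variance $1/(1+\tau^2d)$, and the other coordinates are standard normal. This is condition (i) of Lemma A.5. By (1), condition (ii) holds with

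$$\alpha=-\frac{\tau d(h/a)^{1/2}}{1+h},\qquad \alpha^2\ge\frac{\tau^2d^2}{4ah}.$$

*Step 3: condition (iii).* Fix $\iota_{-l}$. Define $\Omega_0$, and with it $P_0$, by omitting the $l$th summand from $\Omega_\iota$. By the Schur complement formula, the $\mathcal A\times\mathcal A$ block of $\Omega_0^{-1}$ is

$$G=(I_a-\Gamma)^{-1}=\sum_{r\ge0}\Gamma^r,\qquad \Gamma=(1+\tau^2d)^{-1}\sum_{l'\ne l}v_{l'}v_{l'}^T,$$

where vectors supported on $\mathcal A$ are viewed as elements of $\mathbb R^a$. Thus $G-I_a$ is positive semidefinite, and $G$ has nonnegative entries and row sums at most $2$. From $G-I_a=G\Gamma$ we also get $G_{ii}-1\le2\tau^2\bar d$.

Consider two values of $\iota_l$ with the same hub. Denote their neighbor vectors by $v,v'$, their precision matrices by $\Omega,\Omega'$ and their laws by $P,P'$. Put

$$\Xi=(v+v')^TG(v+v')-2\tau^2d,\qquad\text{so that}\qquad 0\le\Xi\le8\tau^2d\le8c_0 .$$

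Taking Schur complements at the hub gives

$$\frac{\det\Omega}{\det\Omega_0}=1+\tau^2d-v^TGv\le1,\qquad \frac{\det(\Omega+\Omega'-\Omega_0)}{\det\Omega_0}=1-\Xi,$$

and shows that $\Omega+\Omega'-\Omega_0$ is positive definite. The vector $\gamma$ and the law of $Y$ are common to all these distributions. Therefore

$$\int\frac{dP\,dP'}{dP_0}=\Big\{\frac{\det\Omega\,\det\Omega'}{\det\Omega_0\,\det(\Omega+\Omega'-\Omega_0)}\Big\}^{1/2}\le(1-\Xi)^{-1/2}\le e^{\Xi}.$$

With $v=v'$, Jensen's inequality gives $\mathrm{KL}(P\|P_0)\le8c_0\le1/25$. The second moment in (iii) is at most $\mathrm Ee^{n\Xi}$, where $v$ and $v'$ are independent draws given $\iota_{-l}$.

In Case 1, $n\Xi\le8n\tau^2d\le8c_0L$.

In Case 2, draw the elements of the first neighbor set one at a time, and then those of the second, obtaining $i_1,\dots,i_{2d}$. With $V_r=\sum_{r'<r}G_{i_ri_{r'}}$,

$$\Xi/\tau^2=\sum_r(G_{i_ri_r}-1)+2\sum_rV_r\le1+2\sum_rV_r .$$

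No element is drawn more than twice, so $0\le V_r\le4$. Given the earlier draws, $i_r$ is uniform on at least $3a/4-d\ge a/2$ elements. The conditional mean of $V_r$ is therefore at most $8d/a$. Use $n\tau^2\le c_0$ and $e^x\le1+2x$ on $[0,1]$, and condition successively, to get

$$\mathrm Ee^{n\Xi}\le e^{c_0}(1+32c_0d/a)^{2d}\le\exp\{64c_0(1+d^2/a)\}.$$

The constant in (20) does not depend on $c_0$. We can thus fix $c_0$ so small that in both cases $\mathrm Ee^{n\Xi}\le K^{1/3}\le K/4$. This verifies (iii).

*Step 4: the bound.* Lemma A.5 gives $hR^*\ge cm\tau^2d^2/a$. In Case 1,

$$m\tau^2d^2/a\ge c\min\{1,mL/n\}\ge c\min\{1,sL/(nk)\},$$

and $(L/k)^{1/2}\le8L/k$. In Case 2,

$$m\tau^2d^2/a\ge c\min\Big\{1,\frac{md^2}{an}\Big\}\ge c\min\Big\{1,\frac{sd}{kn}\Big\}\ge c\min\Big\{1,\frac sk,\frac sn\sqrt{\frac Lk}\Big\},$$

and $L/k\le(L/k)^{1/2}$. Each case yields (19). $\square$

*Proof of Corollaries 4.1 and 4.2.* If $k=1$, then $\ell_-\asymp\ell_+=\log p$. Corollary 4.1(a) follows from Proposition 4.1, together with Proposition 4.2(b) when $s\ge1$ and Proposition 4.2(a) when $s=0$.

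If $k\asymp p$, then $\ell_-\asymp\ell_+\asymp\sqrt{\log p}$. Proposition 4.2(b) applies when $s\ge(p\log p)^{1/2}$. When $s\le(p/\log p)^{1/2}$, the last term of $\psi(\ell_+)$ is $O\{1/(nh)\}$, and Proposition 4.2(a) suffices. This proves Corollary 4.1(b).

For Corollary 4.2, multiply these rates by $h$. The first term becomes $\min(h,\kappa^2)$, which tends to zero if and only if $\kappa\to0$. The second becomes $1/n$. The third tends to zero exactly under the stated condition on $s$. In the range omitted from Corollary 4.1(b) we have $s/p\to0$, so the condition on $s$ holds there, and both $h\psi(1)$ and $h\psi(\ell_+)$ equal $\min(h,\kappa^2)+o(1)$. $\square$
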